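# Unrolled denoising networks provably learn exponentially more slowly end to end than layer by layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that unroll approximate message passing (AMP) are often trained one layer at a time, and their learning guarantees rely on this schedule. Training all layers together on the final loss is reported to stall. How much slower is it?

We determine the training time up to constant factors, uniformly in the depth, for high-dimensional compressed sensing with a product prior and Fourier-feature denoisers. If the $k$-th iteration of optimally tuned AMP lowers the error by $\Delta_k$, then end-to-end gradient flow takes time $\Theta(\sum_{k\le n}1/\Delta_k)$ to match $n$ iterations. Away from phase transitions we prove the same law for stochastic gradient descent with a constant step size. After $t$ steps only the last $\Theta(\log t)$ layers are trained, and a deep network lies $\Theta(1/t)$ above the AMP fixed point, whatever the prior. Matching $n$ iterations takes $e^{\Theta(n)}$ steps, against $O(n^2)$ for layerwise training. At a generic phase transition the rate of gradient flow drops to $t^{-1/3}$.

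## 1 Introduction

Algorithm unrolling turns an iterative solver into a neural network with one layer per iteration [GL10]. When the solver is AMP [DMM09] and the trainable parts are its denoisers, the network can be analyzed exactly in high dimensions. Karan, Shah, Chen and Eldar [KSCE24] used this to show that such a network, which they call an LDNet, learns to match Bayes AMP without being told the prior.

Their theorem concerns *layerwise* training, in which each denoiser is fitted to its own loss and then frozen. They adopt this schedule because, in their experiments, *end-to-end* training stalls at suboptimal denoisers. Yet the two schedules aim at the same point: under a monotonicity condition, greedy minimization also minimizes the final error [MMB17]. This suggests looking for the difference in the dynamics.

> *How many iterations of AMP has an unrolled network learned after $t$ steps of end-to-end training?*

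We answer this with matching upper and lower bounds. Our denoisers are one-hidden-layer networks with sinusoidal activations and trained output weights. The benchmark is AMP with the best denoisers of this form, which approaches Bayes AMP as the width grows.

**Theorem 1** (Informal, see Theorems 2 and 3). *Consider compressed sensing with a Gaussian matrix and a sub-Gaussian product prior, in the high-dimensional limit. Let $\Delta_k$ be the drop in error at the $k$-th iteration of optimally tuned AMP. At any depth $L>n$ and from any small initialization, end-to-end gradient flow matches $n$ iterations at time*
$$\Theta\Big(\frac1{\Delta_1}+\dots+\frac1{\Delta_n}\Big).$$
*If AMP converges at a linear rate $\rho$, then stochastic gradient descent (SGD) with a small constant step size takes $\Theta(\rho^{-n})$ steps, while layerwise training takes $O(n^2)$. After $t$ steps, the boundary between trained and untrained layers lies $\log_{1/\rho}t\pm O(1)$ layers from the output.*

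Convergence is linear for all but a discrete set of sampling ratios. A faster algorithm gains more from each layer, but each layer takes longer to train. The two effects cancel, leaving an error of order $1/t$ for every $\rho$. Since each further layer multiplies the training time by about $1/\rho$, a run that is still progressing can look trapped.

The upper bound also gives a learning guarantee against Bayes AMP itself. When its fixed point is stable, width and training time $\mathrm{poly}(1/\varepsilon)$ suffice to come within $\varepsilon$ of it, at every depth (Theorem 4).

**Proof ideas.** By state evolution, the first $j$ layers affect the loss through one number. They therefore follow the training trajectory of a depth-$j$ network, on a clock driven by the later layers. This clock can run backwards, but an identity from the heat equation keeps it from falling much below zero. That bounds the noise in every hidden layer without projection or weight decay. We then show that the gradient is at least of the order of what one more AMP iteration would gain, until the last iteration is reached. For the lower bounds, we show that layers leave their initialization one at a time, starting from the output.

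### 1.1 Related work

**Unrolled AMP.** The closest work is [KSCE24]. We take from it the architecture and the reduction of training to scalar denoising. Its guarantee is for layerwise training, and its error term carries a factor exponential in the depth. Unrolled AMP goes back to [BSR17]. Metzler et al. [MMB17] compare the optima of the two schedules, and report equal accuracy at depth ten. Furudoi et al. [FTO26] train denoisers directly on samples generated from state evolution. For unrolled ISTA, [SPP+23] study the empirical loss near initialization. None of these works bounds the time that end-to-end training needs to match AMP.

**Vanishing gradients.** It is classical that contraction damps the gradients of early layers [BSF94]. Derivatives through a given unrolled solver are studied in [SCHB19, SBGP22, MKO26]. Here the contraction is itself being learned, so it must be controlled along the whole trajectory. Shamir [Sha19] proved exponential lower bounds for deep scalar linear networks. His slowdown occurs in escaping the initialization, whereas ours persists after the loss is nearly optimal.

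**Borrowed techniques.** Lemma 3 combines backward induction, as used for policy gradients in [BR24], with the bounded distortion argument of one-dimensional dynamics [dMvS93]. The identity in Lemma 4 is analogous to the balance laws of homogeneous networks [DHL18].

## 2 Preliminaries on unrolling and state evolution

### 2.1 Compressed sensing

We observe $y=Ax+\varsigma\in\mathbb R^m$, where $A_{ij}\sim\mathsf N(0,1/m)$, $x\sim p^{\otimes d}$ and $\varsigma\sim\mathsf N(0,\sigma^2\mathrm{Id})$ are independent, and $m/d\to\delta\in(0,\infty)$. Throughout, $X\sim p$ and $Z\sim\mathsf N(0,1)$ are independent.

### 2.2 Architecture and training

**Architecture.** Starting from $x_0=0$ and $v_0=y$, layer $\ell=1,\dots,L$ computes
$$r_\ell=x_{\ell-1}+A^\top v_{\ell-1},\qquad x_\ell=f_{\theta_\ell}(r_\ell),\qquad v_\ell=y-Ax_\ell+\tfrac1\delta\langle f'_{\theta_\ell}(r_\ell)\rangle v_{\ell-1}.$$
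Functions act entrywise, and $\langle\cdot\rangle$ averages the entries. The denoisers use Fourier features [RR07]:
$$f_w(r)=\langle w,\phi(r)\rangle,\qquad \phi(r)=N^{-1/2}(\cos\omega_ir,\ \sin\omega_ir)_{i\le N}.$$
Thus $|f_w|\le\|w\|$ and $f_w''=-f_{\Omega^2w}$, where $\Omega$ is the diagonal matrix of frequencies.

**Assumption 1.** *We have $\sigma>0$, and $p$ is sub-Gaussian with mean zero and variance $V>0$. The frequencies are positive and distinct, and $\mathbb E[Xe^{\mathrm i\omega_iX}]\ne0$ for some $i$.*

The last condition fails only if every frequency lies in the zero set of a nonzero analytic function. No lower bound on the width $N$ is needed.

**Training.** End-to-end SGD updates all layers at once, with step size $\eta$ and one example per step, on the loss $\mathcal L(\theta)=\frac1m\|x_L-x\|^2$. Gradients pass through the Onsager terms. The examples may have fresh sensing matrices or share one. Layerwise training updates $\theta_\ell$ on the loss $\frac1m\|x_\ell-x\|^2$, for $\ell=1,2,\dots$ in turn.

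### 2.3 State evolution

Put $s_0=\sigma^2+V/\delta$ and
$$H(w,s)=\sigma^2+\tfrac1\delta\,\mathbb E\big(f_w(X+\sqrt sZ)-X\big)^2.$$
Define $F_0=s_0$ and $F_j(\theta)=H(\theta_j,F_{j-1}(\theta))$. The *noise level* $s_j=F_j(\theta)$ depends only on $\theta_{\le j}=(\theta_1,\dots,\theta_j)$.

**Lemma 1** (State evolution [BM11], in the matrix-valued form of [JM13, GB23]). *Run networks with fixed parameters $\theta,\tilde\theta$ on the same example. For each $\ell$ and each $\psi$ that is pseudo-Lipschitz of order two,*
$$\frac1d\sum_{i}\psi\big(r_\ell^{(i)},\tilde r_\ell^{(i)},x^{(i)}\big)\to\mathbb E\,\psi(X+G,X+\tilde G,X)$$
*in probability. Here $(G,\tilde G)$ is a centered Gaussian vector, independent of $X$, with variances $F_{\ell-1}(\theta)$ and $F_{\ell-1}(\tilde\theta)$.*

In particular $\mathcal L\to F_L-\sigma^2$, and the limiting error per coordinate is $\delta(F_L-\sigma^2)$.

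## 3 The speed of end-to-end training

### 3.1 Notation and theorem statements

**The benchmark.** Let $w^*(s)$ minimize $H(\cdot,s)$, and put $\Psi(s)=H(w^*(s),s)$. Lemma 2 shows that $\Psi$ is analytic, strictly increasing and smaller than $s_0$. Hence the minimum of $F_n$ is the iterate $s_n^*=\Psi^n(s_0)$, attained at $\theta_\ell^*=w^*(s^*_{\ell-1})$. These values decrease to the largest fixed point $s^*_\infty$ of $\Psi$. Define
$$g(s)=s-\Psi(s),\qquad \Delta_k=s^*_{k-1}-s^*_k,\qquad \rho=\Psi'(s^*_\infty).$$
Then $g>0$ on $(s^*_\infty,\infty)$, and $0<\rho\le1$.

The case $\rho=1$ is exceptional. It requires $\delta$ to be a critical value of $s\mapsto\delta(\Psi(s)-\sigma^2)/(s-\sigma^2)$. This analytic function does not depend on $\delta$, and it tends to $\infty$ and $0$ at the ends of $(\sigma^2,\infty)$. So its critical values form a discrete set.

**Constants.** The constants $c,C,\alpha_0,\eta_0$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on $p,\sigma,\delta$ and the frequencies. They do not depend on the depth, the time or the step size. The initialization is any $\theta^0$ with $\max_\ell\|\theta^0_\ell\|\le\alpha_0$.

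**Theorem 2.** *Suppose Assumption 1 holds, $\rho<1$ and $\eta\le\eta_0$. For all $L,t\ge1$, as $d\to\infty$, the $t$-th iterate of end-to-end SGD converges in probability to a deterministic $\theta^t$, and its test loss converges to $F_L(\theta^t)-\sigma^2$. Moreover:*

*(a) The error satisfies*
$$F_L(\theta^t)-s^*_\infty\asymp\frac1{1+\eta t}+\rho^L,\qquad F_L(\theta^t)-s_L^*\lesssim\frac1{1+\eta t}.$$

*(b) For $0\le k<L$,*
$$\|\theta^t_{L-k}-\theta^0_{L-k}\|\lesssim\rho^k\eta t,\qquad \|\theta^t_{L-k}-\theta^*_{L-k}\|^2\lesssim\frac1{\rho^k\eta t}.$$

*(c) For $1\le n<L$, the first $t$ with $F_L(\theta^t)\le s_n^*$ satisfies $t\asymp\rho^{-n}/\eta$. In the same limit, layerwise training of $n+1$ layers reaches $s_n^*$ in $O(n^2/\eta)$ steps in total.*

The step size cannot be made large. The loss has curvature bounded below in the last layer, so any step size above some constant makes the optimum unstable.

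As $\eta\to0$ with $u=\eta t$ fixed, $\theta^t$ converges to the gradient flow of $F_L$ at time $u$. Let $T_L(n)$ be the first time at which this flow has $F_L\le s_n^*$.

**Theorem 3.** *Under Assumption 1, whether or not $\rho<1$, we have $T_L(n)\asymp\sum_{k=1}^n1/\Delta_k$ for all $1\le n<L$.*

Let $\Psi_{\mathsf B}$ be defined like $\Psi$, with the minimum taken over all denoisers. Let $s^{\mathsf B}_n=\Psi_{\mathsf B}^n(s_0)$ be the noise levels of Bayes AMP.

**Theorem 4.** *Let $p,\sigma$ be as in Assumption 1, and suppose $\Psi_{\mathsf B}'(s_\infty^{\mathsf B})<1$. For each $\varepsilon\in(0,\frac12)$ there are $N=\mathrm{poly}(1/\varepsilon)$ equally spaced frequencies such that, at every depth $L$, gradient flow from zero has $F_L\le s_L^{\mathsf B}+\varepsilon$ after time $\mathrm{poly}(1/\varepsilon)$. The polynomials depend only on $p,\sigma,\delta$.*

### 3.2 Estimates for one layer

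Let $I=[\sigma^2,s_0+1]$, and write $\nabla H$ for the gradient in $w$. We have
$$H(w,s)=s_0-\langle b(s),w\rangle+\tfrac12\langle w,Q(s)w\rangle,\qquad b=\tfrac2\delta\mathbb E[X\phi],\quad Q=\tfrac2\delta\mathbb E[\phi\phi^\top],$$
with $\phi$ evaluated at $X+\sqrt sZ$. The entries of $b$ and $Q$ are finite linear combinations of functions $e^{-\lambda s}$ with $\lambda\ge0$. So they are analytic, and they and their derivatives are bounded on $[0,\infty)$. Assumption 1 gives $b(s)\ne0$. The features are linearly independent, so $Q(s)\succ0$ for $s>0$. Fix $\kappa\in(0,1]$ with $Q\succeq\kappa\,\mathrm{Id}$ on $I$.

**Lemma 2.** *Let $J(w,s)=\frac1\delta\mathbb Ef_w'(X+\sqrt sZ)^2$. Then*
$$\partial_sH=J-\tfrac12\langle\nabla H,\Omega^2w\rangle.\tag{1}$$
*On $(0,\infty)$, the map $\Psi$ is analytic, with $\Psi<s_0$ and $\Psi'>0$. For $s\in I$, put $z=w-w^*(s)$ and $e=H(w,s)-\Psi(s)$. Then*
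$$\kappa\|z\|^2\le2e,\qquad\|\nabla H\|^2\ge2\kappa e,\qquad|\partial_sH-\Psi'(s)|\le C(\|z\|+\|z\|^2),\tag{2}$$
*where $C$ depends only on $\sigma,V,\delta$.*

*Proof.* The heat equation gives $\delta\,\partial_sH=\mathbb E[f_w'^2+(f_w-X)f_w'']$, which is (1). The minimizer $w^*=Q^{-1}b$ is analytic and nonzero. Hence $\Psi<s_0$ and $\Psi'=\partial_sH(w^*,s)=J(w^*,s)>0$.

The first two bounds in (2) follow from $e=\frac12\langle z,Qz\rangle$ and $\nabla H=Qz$. Differentiating the Gaussian density gives
$$\partial_sH=\frac{\mathbb E[(f_w-X)^2(Z^2-1)]}{2s\delta}.\tag{3}$$
For the third bound, substitute $f_w=f_{w^*}+f_z$, and use $|f_z|\le\|z\|$ and $\mathbb E(f_{w^*}-X)^2\le V$. ∎

We record three consequences. First, $g(s)=(s-s_k^*)+(\Psi(s^*_{k-1})-\Psi(s))$ and $\Psi'\asymp1$ on $I$, so
$$g\asymp\Delta_k\quad\text{on }[s^*_k,s^*_{k-1}].\tag{4}$$

Second, suppose $\rho<1$. Then $g(s)\asymp s-s^*_\infty$ on $[s_\infty^*,s_0+1]$, so orbits in this interval converge geometrically and uniformly. Since $\log\Psi'$ is Lipschitz, on this interval we have
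$$(\Psi^k)'\asymp\rho^k,\qquad\text{and hence}\qquad s_k^*-s^*_\infty\asymp\Delta_k\asymp\rho^k.\tag{5}$$

Third, $H(0,s)=s_0$ and $\nabla H(0,s)\ne0$. Call a layer $w$ *small* if $\|w\|\le2\alpha$. We fix the constant $\alpha>0$ so that all small $w,w'$ satisfy
$$|H(w,s)-s_0|<\tfrac12\min(1,\Delta_1),\qquad|\partial_sH(w,s)|\le\rho/4\qquad(s\ge0),\tag{6}$$
$$|\partial_sH(w,s)|\,\|\nabla H(w',s')\|\le\tfrac12\|\nabla H(w,s)\|\qquad(s,s'\in I).\tag{7}$$
A small layer outputs a noise level above $s_1^*$. Therefore
$$\text{if layer }L-k\text{ is small, then }F_L>s^*_{k+1}.\tag{8}$$

### 3.3 A lower bound on the gradient

Write $a_\ell=\partial_sH(\theta_\ell,s_{\ell-1})$. By the chain rule,
$$\nabla F_j=\big(a_j\nabla F_{j-1},\ \nabla H(\theta_j,s_{j-1})\big).\tag{9}$$

**Lemma 3.** *If $s_1,\dots,s_j\in I$, then*
$$\|\nabla F_j\|^2\ge c\kappa^2\,g(s_j)\min\{g(s_j),\ s_j-s_j^*\}.$$
*Here $c$ depends only on $\sigma,V,\delta$ and on bounds for $\Psi'$, $1/\Psi'$ and $|\Psi''|$ on $I$.*

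*Proof.* Put $g_\ell=g(s_\ell)>0$ and $e_\ell=s_\ell-\Psi(s_{\ell-1})\ge0$. Let $\gamma_0$ be a sufficiently small constant, and let $\gamma\le\gamma_0$. Call layer $\ell$ *tuned* if $e_\ell\le\gamma\kappa g_\ell^2$.

Consider a tuned layer, and let $\bar s=\Psi(s_{\ell-1})=s_\ell-e_\ell$. Since $g$ is Lipschitz, $g(\bar s)=g_\ell(1+O(\gamma g_\ell))$. Also
$$g(\bar s)=\Psi(s_{\ell-1})-\Psi(\bar s)=\Psi'(\zeta)\,g_{\ell-1}$$
for some $\zeta$ in $[\bar s,s_{\ell-1}]$, an interval of length $g_{\ell-1}$. Hence $g_\ell\asymp g_{\ell-1}$. By (2), $a_\ell=\Psi'(s_{\ell-1})(1+O(\sqrt\gamma g_\ell))$. As $\log\Psi'$ is Lipschitz, we obtain
$$a_\ell=\frac{g_\ell}{g_{\ell-1}}e^{O(g_{\ell-1})},\qquad\Psi'=\frac{g_\ell}{g_{\ell-1}}e^{O(g_{\ell-1})}\ \text{ on }[\bar s,s_{\ell-1}].\tag{10}$$
Moreover $s_{\ell-1}-s_\ell=g_{\ell-1}-e_\ell\ge g_{\ell-1}/2$. So $\sum g_{\ell-1}\le2|I|$ over any run of consecutive tuned layers, however long.

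Let $\lambda_\ell=(s_\ell-s_\ell^*)/g_\ell$, so that $\lambda_0=0$. If $\lambda_{\ell-1}\le1$, then $s^*_{\ell-1}\in[\bar s,s_{\ell-1}]$. For a tuned layer, (10) then gives
$$\lambda_\ell\le e^{Cg_{\ell-1}}\lambda_{\ell-1}+\gamma g_\ell.$$
If every layer is tuned, induction yields $\lambda_j\le C_0\gamma$ for a constant $C_0$, provided we take $\gamma_0\le1/C_0$.

We may assume $\lambda_j>0$. Choose $\gamma=\frac12\gamma_0\min(1,\lambda_j)$, so that some layer is not tuned. Let $k$ be the last such layer. By (10), $a_{k+1}\cdots a_j\ge cg_j/g_k$. By (9) and (2),
$$\|\nabla F_j\|^2\ge(cg_j/g_k)^2\cdot2\kappa e_k\ge2c^2\kappa^2\gamma g_j^2.\qquad∎$$

### 3.4 Gradient flow

Let $\Theta_j(u)$ be the gradient flow of $F_j$ started at $\theta^0_{\le j}$. Put
$$S_j(u)=F_j(\Theta_j(u)),\qquad U_j(u)=\int_0^ua_j(\Theta_j(u'))\,du'.$$

**Lemma 4** (Nested clocks). *There are constants $u_0,\alpha_0>0$ such that, for every $j$, the flow exists on $[-u_0,\infty)$ and satisfies $S_j\le s_0+\frac12$ and $U_j\ge-u_0/4$ there. The first $j-1$ layers of $\Theta_j(u)$ equal $\Theta_{j-1}(U_j(u))$. In particular, all noise levels along the flow lie in $I$.*

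*Proof.* Take $\alpha_0\le\alpha$. While all layers are small, (6) and (9) give $\|\nabla F_j\|\le\frac14\|\nabla F_{j-1}\|+C\le2C$. Choose $u_0$ so that the backward flow moves less than $\alpha$ in time $u_0$. All layers are then small on $[-u_0,0]$, and both bounds there follow from (6).

For $u\ge0$, the function $S_j$ is nonincreasing, and Cauchy–Schwarz gives
$$\|\Theta_j(u)-\theta^0_{\le j}\|^2\le u\int_0^u\|\nabla F_j\|^2\le(s_0+1)u.\tag{11}$$
So the flow exists for all positive times. Its last layer $w$ obeys $\dot w=-\nabla H$. Integrating (1) therefore gives
$$U_j(u)=\int_0^uJ+\tfrac14\|\Omega w(u)\|^2-\tfrac14\|\Omega w(0)\|^2.$$
This is at least $-u_0/4$ once $\|\Omega\|^2\alpha_0^2\le u_0$.

By (9), the first $j-1$ layers solve $\dot\vartheta=-U_j'(u)\nabla F_{j-1}(\vartheta)$. So does $\Theta_{j-1}(U_j(u))$, with the same initial value. Hence the two agree. ∎

**Lemma 5.** *For $1\le n<L$, we have $1\lesssim T_L(n)\lesssim\sum_{k\le n}1/\Delta_k$. For $C\le n<L$, we also have*
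$$T_L(n)\gtrsim\frac{n^2}{s^*_{\lfloor cn\rfloor}-s^*_n}.\tag{12}$$
*The constants, including $\alpha_0$, can be chosen uniformly for $\delta$ in a compact subset of $(0,\infty)$.*

*Proof.* While $S_L\ge s^*_{L-1}$, we have $S_L-s_L^*\ge g(S_L)$. Lemmas 3 and 4 then give $\|\nabla F_L\|\gtrsim g(S_L)$. By (4), for $k<L$ the flow crosses $[s_k^*,s_{k-1}^*]$ in time $O(1/\Delta_k)$, along a path of length $O(1)$. Any initial stretch above $s_0$ takes time and length $O(1)$. This proves the upper bound. It also shows that the path up to $T_L(k)$ has length $O(k)$.

Let $\tau_\ell$ be the first time at which layer $\ell$ has traveled a path of length $\alpha$. The layer is small until then. While layers $\ell$ and $\ell-1$ are both small, (7) and (9) give $\|\dot\theta_{\ell-1}\|\le\frac12\|\dot\theta_\ell\|$. So if $\tau_{\ell-1}$ is finite, then $\tau_\ell<\tau_{\ell-1}$, and layer $\ell-1$ travels at least $\alpha/2$ between these times.

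By (8), $\tau_{L-n+1}\le T_L(n)$. The path up to $T_L(n)$ therefore has length at least $n\alpha/2$. For $n\ge C$, at least half of this amount is traveled after $T_L(\lfloor cn\rfloor)$. On any time interval, the squared length is at most the duration times the decrease in $S_L$. This gives both lower bounds.

The constants come from bounds on $b$, $Q$, $\Psi'$ and $\Delta_1$ that are locally uniform in $\delta$. ∎

### 3.5 Constant step sizes

In this subsection $\rho<1$, and we set $\beta=(1+\rho)/2$. The usual comparison of gradient descent with its flow loses a factor exponential in the training time. We avoid this loss by comparing each prefix of the network with its own flow, over a bounded interval of its own clock.

Call $\theta$ *$B$-tame* if every layer has norm at most $B$, and $|a_\ell|\le\beta$ for all but at most $B$ layers. By (6), every point within distance $R$ of $\theta^0$ is $B$-tame for some $B$ depending only on $R$.

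**Lemma 6.** *For each $B$ there is $C_B$ such that, within distance $1/C_B$ of a $B$-tame point, $\|\nabla F_j\|+\|\nabla^2F_j\|\le C_B$ for all $j$.*

*Proof.* The derivatives of $H$ up to order two are bounded on $\{\|w\|\le B+1\}\times[0,\infty)$. Perturb $\theta$ by a vector of norm $\epsilon$, and denote the new noise levels by $s'_\ell$. As long as $\epsilon$ and $|s'_{\ell-1}-s_{\ell-1}|$ are sufficiently small,
$$|s_\ell'-s_\ell|\le\bar a_\ell|s'_{\ell-1}-s_{\ell-1}|+O_B(\epsilon).$$
Here $\bar a_\ell=(1+\beta)/2$, except on at most $B$ layers where it is $O_B(1)$. By induction, all noise levels move by $O_B(\epsilon)$, and $|a_\ell|\le\bar a_\ell$ at the perturbed point. Now iterate the following consequences of (9):
$$\|\nabla F_j\|\le\bar a_j\|\nabla F_{j-1}\|+O_B(1),\qquad\|\nabla^2F_j\|\le\bar a_j\|\nabla^2F_{j-1}\|+O_B(1+\|\nabla F_{j-1}\|^2).\qquad∎$$

Put $D_j=s_j-s_j^*$. It is the sum of the nonnegative terms $s_j-\Psi(s_{j-1})$ and $\Psi(s_{j-1})-\Psi(s^*_{j-1})$. When the noise levels lie in $I$, (2) therefore gives
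$$\|\theta_j-\theta^*_j\|+|a_j-\Psi'(s^*_{j-1})|\lesssim\sqrt{D_j}.\tag{13}$$
Call layer $j$ *settled* if $D_j\le\xi$. By (13), we can fix constants $\xi\le\Delta_1/2$ and $j_0$ so that settled layers have $a_j>0$, and also $a_j\le\beta$ when $j\ge j_0$. By (6), a small layer is never settled.

Let $\theta^t$ be the iterates of gradient descent on $F_L$. The *front* $i(t)$ is the last unsettled layer at step $t$, or $0$ if there is none. By (9),
$$\theta^{t+1}_{\le j}=\theta^t_{\le j}-h_j^t\,\nabla F_j(\theta^t),\qquad h_j^t=\eta\,a^t_{j+1}\cdots a^t_L.$$
The *clock* of the first $j$ layers is $u_j^t=\sum_{t'<t}h_j^{t'}$. Its increments can be negative.

**Lemma 7.** *There are constants $R,B,\eta_0$ such that the following hold for $\eta\le\eta_0$ and all $t$. The noise levels lie in $I$, the point $\theta^t$ is $B$-tame, $i(t+1)\le i(t)$, and $\|\theta^t_{\le i(t)}-\theta^0_{\le i(t)}\|\le R$. For $j\ge\max(i(t),1)$, we have $h_j^t>0$ and*
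$$D_j^{t+1}\le D_j^t-c\,h_j^t\,(D_j^t)^2.\tag{14}$$

*Proof.* By Lemmas 3 and 4, there is $M_0$ such that $S_j(u)\le s_j^*+\xi/2$ for all $j$ and all $u\ge M_0$. By (11), we can choose $R$ with $\|\Theta_j(u)-\theta^0_{\le j}\|\le R-1$ on $[-u_0,M_0]$. We prove by induction on $t$ that, with $i=i(t)$:

- (A) all noise levels lie in $I$;
- (B) if $i\ge1$, then $u_i^t\le M_0$ and $\|\theta^t_{\le i}-\theta^0_{\le i}\|\le R$;
- (C) $u_j^t\ge-u_0/2$ for $1\le j\le i$.

These hold at $t=0$, where $i=L$. Assume that they hold up to step $t$. No constant below depends on $\eta$, and $\eta_0$ is chosen last.

*Descent.* By (B) and (13), $\theta^t$ is $B$-tame for a fixed $B$. Hence $|h_j^t|\lesssim\eta$ for all $j$. The layers after $i$ are settled, so $h_j^t>0$ for $j\ge i$. For these $j$, Lemma 6 gives
$$D_j^{t+1}\le D_j^t-\tfrac12h_j^t\|\nabla F_j\|^2.$$
Since $g(s_j)\gtrsim s_j-s_\infty^*\ge D_j$, Lemma 3 yields (14). So the layers after $i$ stay settled, their noise levels stay in $I$, and $i(t+1)\le i$. If $i=0$, the induction step is complete.

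*The clocks have bounded variation.* The steps at which the front equals a given $i'\ge1$ are consecutive. During them $u_{i'}$ increases, and by (B) and (C) it gains at most $M_0+u_0+1$ in total. At each such step, tameness gives $|h_j|\lesssim\beta^{i'-j}h_{i'}$ for $j\le i'$. Summing over $i'$, we get a constant $M_1$ with
$$\sum_{t'\le t}|h_j^{t'}|\le M_1\qquad(1\le j\le i).$$
Together with (C), this keeps $u_j$ in $[-u_0,M_1]$ through step $t+1$.

*Comparison with the flow.* Fix $1\le j\le i$. The pair $(\theta_{\le j},u_{j-1})$ takes Euler steps of signed size $h_j$ for the vector field $(-\nabla F_j,a_j)$, whose exact solution is $(\Theta_j,U_j)$. By (11) and Lemma 6, this field is bounded and Lipschitz on a ball containing the unit neighborhood of $\Theta_j([-u_0,M_1])$, uniformly in $j$. A step of size $h$ multiplies the error by at most $1+C|h|$ and adds at most $Ch^2$. Therefore
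$$\|\theta_{\le j}^{t+1}-\Theta_j(u_j^{t+1})\|+|u_{j-1}^{t+1}-U_j(u_j^{t+1})|\lesssim e^{CM_1}M_1\eta\lesssim\eta.\tag{15}$$

*Closing the induction.* Property (A) follows from (15) and $S_j\le s_0+\frac12$. Property (C) holds for $j=i$ because $u_i$ increases. It holds for $j<i$ by (15) and $U_{j+1}\ge-u_0/4$.

Finally, let $j=i(t+1)\ge1$. If $u_j^{t+1}\ge M_0$, then (15) gives $D_j^{t+1}\le\xi/2+O(\eta)$, so layer $j$ would be settled. Hence $u_j^{t+1}<M_0$, and (15) gives (B). ∎

Tameness shows that gradients decay geometrically with the distance from the output. The next lemma sharpens the rate from $\beta$ to $\rho$.

**Lemma 8.** *For all $t$ and $0\le k<L$, we have $|h^t_{L-k}|\lesssim\eta\rho^k$.*

*Proof.* Fix $t$ and let $i=i(t)$. For $j>i$, let $t_j$ be the first step at which the front is at most $j$, and put $\tilde u_j=\sum_{t_j\le t'<t}h_j^{t'}$. By (14), $1/D_j$ grows by at least $ch_j$ at each of these steps. So $D_j^t\lesssim1/(1+\tilde u_j)$.

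At step $t_j$, the first $j$ layers are within distance $R+1$ of their initialization. Since then they have moved by $O(\tilde u_j)$. They now include $j-i$ settled layers, each at distance at least $\alpha$ from its initial value. Thus
$$\alpha\sqrt{j-i}\le R+1+C\tilde u_j.$$
So $\tilde u_j\ge1$ whenever $j-i\ge K$, for some constant $K\ge j_0$.

For $j>i+K$, layer $j$ is settled from step $t_{j-1}\ge t_j$ onward, and then $h_{j-1}\le\beta h_j$. Hence $\tilde u_j\ge\tilde u_{j-1}/\beta$. It follows that $D_j^t\lesssim\beta^{j-i}$ for all $j>i$. By (13) and (5),
$$0<a_j\le\rho\exp\big(C\beta^{(j-i)/2}+C\rho^j\big)\qquad(j>i),$$
and the exponents have bounded sum.

Among the layers $j\le i$, all but $O(1)$ are small and have $|a_j|\le\rho$. The others have $|a_j|=O(1)$. Multiplying these bounds proves the lemma. ∎

### 3.6 State evolution for backpropagation

It remains to connect the gradient of $F_L$ to the gradient computed by the network.

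**Lemma 9.** *Fix $L$ and $\theta$. Let $\theta^{(d)}\to\theta$ in probability, where $\theta^{(d)}$ may depend on the example. Then $\mathcal L(\theta^{(d)})\to F_L(\theta)-\sigma^2$ and $\nabla\mathcal L(\theta^{(d)})\to\nabla F_L(\theta)$ in probability.*

*Proof.* In this proof, constants may depend on $L$ and $\theta$. Write $\|\cdot\|_d=\|\cdot\|/\sqrt d$. With probability tending to one, $\|A\|_{\rm op}$, $\|x\|_d$ and $\|y\|_d$ are bounded. By induction on $\ell$, the iterates are then bounded and Lipschitz in $\|\cdot\|_d$, as functions of the parameters near $\theta$. Lemma 1 gives the first claim.

Fix a unit direction in parameter space. Let $\partial_h$ be the difference quotient at $\theta^{(d)}$ with increment $h>0$, and let $\partial_0$ be the derivative. We claim that each iterate $q$ satisfies $\|\partial_hq-\partial_0q\|_d\to0$ in probability, as $d\to\infty$ and then $h\to0$.

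This property is preserved by the linear operations of the network and by the product in the Onsager term. For the denoiser, Taylor's theorem gives, entrywise,
$$|\partial_hf(r)-\partial_0f(r)|\lesssim|\partial_hr-\partial_0r|+h|\partial_hr|+\min\{h|\partial_hr|^2,|\partial_hr|\}.$$
The same bound holds for $f'$. Only the last term needs an argument.

That term is a Lipschitz function of $\partial_hr$. So for fixed $h$ we may replace $\theta^{(d)}$ by $\theta$ and apply Lemma 1. The limiting law of $\partial_hr$ is that of a centered Gaussian $G_h$, whose variance is $O(1)$ by the Lipschitz bound on the iterates. The squared $\|\cdot\|_d$-norm of the last term thus has a limit of at most $h^2\mathbb EG_h^4=O(h^2)$. This proves the claim.

Consequently $\partial_h\mathcal L-\partial_0\mathcal L\to0$ in the same sense. For fixed $h$, $\partial_h\mathcal L$ converges to the difference quotient of $F_L$. Letting $h\to0$ finishes the proof. ∎

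### 3.7 Assembling the bounds

*Proof of Theorem 2.* By Lemma 9 and induction on $t$, the SGD iterates converge to those of gradient descent on $F_L$, and the test loss converges as stated.

Taking $j=L$ in (14) gives $D_L^t\lesssim1/(1+\eta t)$. With (5), this proves the upper bounds in (a).

The first bound in (b) follows by summing Lemma 8 over the steps, since $\nabla H$ is bounded at tame points. For the second, (5) gives
$$D_L\ge\Psi^k(s_{L-k})-\Psi^k(s^*_{L-k})\gtrsim\rho^kD_{L-k},$$
and we apply (13).

For the lower bound in (a), let $k\ge0$ be least with $C\rho^k\eta t\le\alpha$, where $C$ is the constant in (b). If $k<L$, then layer $L-k$ is small, and $F_L>s^*_{k+1}$ by (8). If $k\ge L$, this inequality follows from $F_L\ge s_L^*$. Hence $F_L-s^*_\infty\gtrsim\rho^k\gtrsim1/(1+\eta t)$. Also $F_L-s_\infty^*\ge s_L^*-s^*_\infty\gtrsim\rho^L$.

In (c), the upper bound follows from (a) and $s_n^*-s_L^*\ge\Delta_{n+1}\gtrsim\rho^n$. For the lower bound, (8) shows that layer $L-n+1$ must have moved by at least $\alpha$. By (b), this requires $\rho^{n-1}\eta t\gtrsim1$.

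In the limit, each stage of layerwise training minimizes a $\kappa$-strongly convex quadratic. After $t$ steps per layer, $s_\ell-\Psi(s_{\ell-1})\lesssim e^{-\kappa\eta t}$ for each $\ell$. Hence $D_{n+1}\le C^{n+1}e^{-\kappa\eta t}$. This is at most $\Delta_{n+1}$ for some $t=O(n/\eta)$, giving $O(n^2/\eta)$ steps in all. ∎

*Proof of Theorem 3.* Lemma 5 gives the upper bound.

Suppose $\rho<1$. Letting $\eta\to0$ in Theorem 2(b), layer $L-n+1$ moves by $O(\rho^nu)$ in time $u$. By (8) and (5), $T_L(n)\gtrsim\rho^{-n}\asymp\sum_{k\le n}1/\Delta_k$.

Suppose $\rho=1$. By analyticity, $g(s)\asymp(s-s^*_\infty)^q$ on $[s^*_\infty,s_0]$ for some integer $q\ge2$. By (4), $n\asymp\int_{s_n^*}^{s_0}ds/g$. Hence
$$s_n^*-s_\infty^*\asymp n^{-1/(q-1)},\qquad\sum_{k\le n}1/\Delta_k\asymp n^{2+1/(q-1)}.$$
The bound (12) has the same order. For bounded $n$ we use $T_L(n)\gtrsim1$. ∎

When $\rho=1$, the flow is therefore $\asymp u^{-1/(2q-1)}$ above the fixed point for $1\le u\le T_L(L-1)$. A generic phase transition has $q=2$, which gives $u^{-1/3}$.

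**Example 1** (Just above a threshold). Suppose that at $\delta=\delta_c$ the largest zero $s_c$ of $g$ is a double zero. For $\delta=\delta_c+\zeta$ with $\zeta>0$ small, we have $g(s)\asymp\zeta+(s-s_c)^2$ on $[s_c,s_0]$. Let $n$ be the last index with $s_n^*\ge s_c$. By (4),
$$n\asymp\int_{s_c}^{s_0}\frac{ds}g\asymp\zeta^{-1/2},\qquad\sum_{k\le n}\frac1{\Delta_k}\lesssim\int_{s_c}^{s_0}\frac{ds}{g^2}\asymp\zeta^{-3/2},$$
and $s_k^*-s_c\lesssim1/k$ for $1\le k\le n$. Lemma 5 gives $T_L(n)\asymp\zeta^{-3/2}$, uniformly in $\zeta$ and $L>n$. So the training time needed to reach the bottleneck is the cube of the number of iterations that AMP needs.

### 3.8 Approximating the Bayes denoisers

*Proof of Theorem 4.* Constants now depend only on $p,\sigma,\delta$. Let $\epsilon=c_1\varepsilon$ for a small constant $c_1$. Put $W=C\sqrt{\log(1/\epsilon)}$ for a large constant $C$, and take $\omega_i=\pi i/W$. For $s\in I$, let $f_{\mathsf B}(r)=\mathbb E[X\mid X+\sqrt sZ=r]$.

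*Conditioning and approximation.* Jensen's inequality gives $\mathbb Ee^{-(r-X)^2/2s}\ge e^{-(r^2+V)/2s}$. So on $[-W,W]$, the density of $X+\sqrt sZ$ is at least $\epsilon^{O(1)}$, and $f_{\mathsf B}'(r)=\mathrm{Var}(X\mid r)/s\le\epsilon^{-O(1)}$. The features are orthogonal on this interval, so we may take $\kappa\ge\epsilon^{O(1)}/N$.

Clip the values of $f_{\mathsf B}$ to $[-W,W]$ and restrict it to $[-W/2,W/2]$. Extend the result to a $2W$-periodic function with mean zero, size $O(W)$ and Lipschitz constant $\epsilon^{-O(1)}$. By sub-Gaussianity, its mean squared distance from $f_{\mathsf B}$ is at most $\delta\epsilon/4$. Its Fejér mean of order $N=\mathrm{poly}(1/\epsilon)$ is of the form $f_w$, and approximates it uniformly to within $\sqrt{\delta\epsilon}/2$. Hence $0\le\Psi-\Psi_{\mathsf B}\le\epsilon$ on $I$. In particular $\Psi<s_0$, so Assumption 1 holds.

*Derivatives of $\Psi$.* Let $\chi=f_{w^*}-f_{\mathsf B}$. Then $\mathbb E\chi^2=\delta(\Psi-\Psi_{\mathsf B})\le\delta\epsilon$. Since $\|w^*\|\le\|b\|/\kappa$, we also have $\mathbb E\chi^4\le\epsilon^{-O(1)}$. Splitting according to whether $|Z|\le C'\sqrt{\log(1/\epsilon)}$ gives
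$$\mathbb E[\chi^2(1+Z^4)]\lesssim\epsilon\log^2(1/\epsilon).\tag{16}$$

By [GWSV11], $\Psi_{\mathsf B}'(s)=\mathbb E[\mathrm{Var}(X\mid X+\sqrt sZ)^2]/(\delta s^2)$, which is continuous and positive. Since $f_{\mathsf B}$ is optimal at $s$, this derivative also equals (3) with $f_{\mathsf B}$ in place of $f_w$. By (16), $\Psi'\to\Psi_{\mathsf B}'$ uniformly on $I$ as $\epsilon\to0$. So $\Psi'\asymp1$.

At $w^*$ we have $\Psi''=\partial_s^2H-\langle\partial_s\nabla H,Q^{-1}\partial_s\nabla H\rangle$. The two terms are
$$\frac{\mathbb E[(f_{w^*}-X)^2(Z^4-6Z^2+3)]}{4s^2\delta}\qquad\text{and}\qquad\sup_{v\ne0}\frac{\mathbb E[(f_{w^*}-X)(Z^2-1)f_v]^2}{2s^2\delta\,\mathbb Ef_v^2}.$$
Both are $O(1)$ by (16) and Cauchy–Schwarz. The constant $c$ in Lemma 3 is therefore independent of $\epsilon$.

*Training time.* The map $\Psi_{\mathsf B}$ is Lipschitz on $I$. It is a contraction on a neighborhood of $s_\infty^{\mathsf B}$, which both $s_n^*$ and $s_n^{\mathsf B}$ enter within $O(1)$ iterations. Hence $0\le s_L^*-s_L^{\mathsf B}\lesssim\epsilon$ for all $L$. Also $g(s)\ge c(s-s_\infty^{\mathsf B})-\epsilon$ on $[s_\infty^{\mathsf B},s_0]$.

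So while $F_L\ge s_L^{\mathsf B}+\varepsilon$, both $g(F_L)$ and $F_L-s_L^*$ are at least $c\varepsilon$. By Lemmas 3 and 4, the loss then falls at rate at least $c\kappa^2\varepsilon^2$. This can last only for time $O(\kappa^{-2}\varepsilon^{-2})=\mathrm{poly}(1/\varepsilon)$. ∎

The proof also shows that $\rho$ tends to the convergence rate of Bayes AMP as $\varepsilon\to0$. So the exponential gap in Theorem 2(c) holds for each of these feature sets, and its base stays bounded away from one.

## 4 Outlook

In this model, end-to-end training spends a total time $\sum_k1/\Delta_k$ on the iterations it learns, so the iterations that contribute least take longest. Layerwise training avoids this cost by giving each layer a loss that later layers do not damp.

The results have three limitations. The dimension tends to infinity first, and we do not bound how large it must be. Theorem 4 and the results at phase transitions bound the time of gradient flow, not the number of steps. Finally, identity (1) uses Fourier features. The mechanism is a candidate explanation for the stalling that [KSCE24] observed with GELU denoisers, but we have not proved or tested this for their networks.

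Two questions seem natural. Theorem 2(b) suggests multiplying the step size of layer $L-k$ by $\rho^{-k}$, and it is open whether this is stable and recovers the speed of layerwise training. In finite dimension, the gradient of an early layer also competes with sampling noise, so there may be a gap in sample complexity that no rescaling removes.

## References

[BM11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[BR24] J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.

[BSF94] Y. Bengio, P. Simard, P. Frasconi. Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks*, 1994.

[BSR17] M. Borgerding, P. Schniter, S. Rangan. AMP-inspired deep networks for sparse linear inverse problems. *IEEE Trans. Signal Process.*, 2017.

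[DHL18] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

[DMM09] D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.

[dMvS93] W. de Melo, S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

[FTO26] T. Furudoi, T. Takahashi, H. Ochiai. State-evolution-based score matching for generalized approximate message passing. arXiv:2606.29224.

[GB23] C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. *Information and Inference*, 2023.

[GL10] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

[GWSV11] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

[JM13] A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Information and Inference*, 2013.

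[KSCE24] A. Karan, K. Shah, S. Chen, Y. C. Eldar. Unrolled denoising networks provably learn optimal Bayesian inference. arXiv:2409.12947.

[MKO26] S. Mehmood, F. Knoll, P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733.

[MMB17] C. Metzler, A. Mousavi, R. Baraniuk. Learned D-AMP: principled neural network based compressive image recovery. *NeurIPS*, 2017.

[RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[SBGP22] D. Scieur, Q. Bertrand, G. Gidel, F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. *NeurIPS*, 2022.

[SCHB19] A. Shaban, C.-A. Cheng, N. Hatch, B. Boots. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019.

[Sha19] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.

[SPP+23] S. B. Shah, P. Pradhan, W. Pu, R. Randhi, M. Rodrigues, Y. C. Eldar. Optimization guarantees of unfolded ISTA and ADMM networks with smooth soft-thresholding. Preprint, 2023.
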